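# A SHORT PROOF OF THE 0.5-APPROXIMATION FOR MAX DICUT WITH GIVEN SIZES OF PARTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a directed graph with nonnegative arc weights and an integer $p$. The problem MAX DICUT WITH GSP asks for a set of exactly $p$ vertices whose outgoing arcs have the largest total weight. Ageev, Hassin, and Sviridenko gave a deterministic 0.5-approximation algorithm for it, using a structure theorem for basic solutions to a linear relaxation and the better of two roundings. We prove the same guarantee with one rounding and no structure theorem. Given any feasible solution $x$ to the relaxation, we apply pipage rounding to a convex combination of the vectors $\min\{x,1/2\}$ and $\max\{x,1/2\}$ whose components sum to $p$. The analysis is a single inequality for a single arc. We also give a short, independent proof of the structure theorem.

**Key words.** approximation algorithm, directed cut, cardinality constraint, linear relaxation, pipage rounding

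**AMS subject classifications.** 68W25, 05C85, 90C27

## 1. Introduction.

Let $G=(V,A)$ be a directed graph on $n$ vertices with arc weights $w_{ij}\ge 0$. For $X\subseteq V$, write $\delta(X)$ for the set of arcs from $X$ to $V\setminus X$ and $w(\delta(X))$ for their total weight. In MAX DICUT with given sizes of parts (MAX DICUT WITH GSP), an integer $1\le p\le n$ is also given, and $w(\delta(X))$ is to be maximized subject to $|X|=p$. As usual, statements about running time assume rational input.

Without the size constraint, a factor of $1/2$ is easily obtained by linear programming. Trevisan [Tr98] solves the natural relaxation and puts each vertex $i$ into $X$ with probability $1/4+x_i/2$. This changes the expected size of $X$ unless that size is $n/2$. The pipage rounding of Ageev and Sviridenko [AS99] preserves the size exactly and gives a factor of $1/2$ for undirected graphs. For directed graphs, however, its direct application guarantees no constant factor [AHS01, section 3].

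Ageev, Hassin, and Sviridenko [AHS01] overcame this difficulty and obtained the factor $1/2$ for every $p$. They first show that the vertex variables of a basic solution take at most five values. They then divide the vertices into four classes, build a second fractional solution by moving mass between two of the classes, and round both solutions. A comparison of the weights of arcs between the classes shows that one of the two results is good enough.

More recently, Du [Du26, section 10.2] obtained the factor $1/2$ for directed cuts under the constraint $|X|\le p$, and also when $X$ must be independent in a matroid. These constraints permit vertices to be discarded, whereas $|X|=p$ does not. The version with $|X|\le p$ reduces to ours by adding $p$ isolated vertices. For the balanced case $p=n/2$, semidefinite programming gives ratios above $1/2$ [HZ02].

The main result of this paper is a short proof of the theorem of [AHS01], for all $p$ and with the same guarantee against the linear relaxation (Theorem 4.1). The size constraint is handled by a simple observation. Truncating a fractional solution at $1/2$, either from above or from below, gives a vector that recovers half of its value on every arc. The first truncation decreases the sum of the components and the second increases it. Every convex combination of the two has the same guarantee, so we may take one whose sum is $p$.

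Pipage rounding is due to [AS99], and the plan of altering the fractional solution before rounding it comes from [AHS01]. The midpoint of the two truncations is Trevisan's vector $1/4+x/2$. The truncation from above is enough for downward closed constraints such as those in [Du26], and we claim no novelty for that endpoint. Our contribution is the interpolation between the two truncations, which meets the equality constraint at no loss.

Sections 2–4 contain the whole proof. The only outside result they use is the polynomial solvability of linear programming. Section 5, which is independent of the algorithm, reproves the structure theorem of [AHS01].

## 2. Pipage rounding.

In this section we recall the relaxation and the rounding procedure. We delete loops, which lie in no cut, merge parallel arcs, and set $w_{ij}=0$ when $ij\notin A$. Let

$$P=\Big\{x\in[0,1]^V:\ \sum_{i\in V}x_i=p\Big\},$$

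and for $x\in[0,1]^V$ put

$$F(x)=\sum_{ij\in A}w_{ij}\,x_i(1-x_j),\qquad L(x)=\sum_{ij\in A}w_{ij}\min\{x_i,\,1-x_j\}.$$

Both functions equal $w(\delta(X))$ at the incidence vector of a set $X$. Hence $L^*=\max_{x\in P}L(x)$ is at least the optimum of MAX DICUT WITH GSP. A maximizer can be found in polynomial time by solving the linear program

$$\max\ \sum_{ij\in A}w_{ij}z_{ij}\quad\text{s.t.}\quad x\in P,\quad z_{ij}\le x_i,\quad z_{ij}\le 1-x_j\quad\text{for all } ij\in A. \tag{2.1}$$

The following lemma is the pipage rounding of [AS99], as applied in [AHS01]. We include its proof.

**LEMMA 2.1.** *Given a rational $y\in P$, one can find in deterministic polynomial time a set $X$ with $|X|=p$ and $w(\delta(X))\ge F(y)$.*

*Proof.* If $y$ is not binary, then it has two fractional components $y_i$ and $y_j$, because $p$ is an integer. Replace them by $y_i+\varepsilon$ and $y_j-\varepsilon$. The vector stays in $P$ for

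$$-\min\{y_i,1-y_j\}\le\varepsilon\le\min\{1-y_i,y_j\}.$$

The value of $F$ is a polynomial in $\varepsilon$ of degree at most two, in which $\varepsilon^2$ has coefficient $w_{ij}+w_{ji}\ge0$. By convexity, its value at one end of the interval is at least $F(y)$. Move to that end, where at least one of the two components is integral.

After at most $n$ such steps we reach the incidence vector of the required set. A common denominator of the initial components remains a common denominator throughout, so the running time is polynomial. □

## 3. Contraction toward 1/2.

It remains to turn $x\in P$ into a vector $y\in P$ with $F(y)\ge L(x)/2$. The choice $y=x$ fails, since an arc with $x_i=1-x_j=t$ contributes $w_{ij}t$ to $L$ but only $w_{ij}t^2$ to $F$. Instead, for $\lambda\in[0,1]$, we set

$$y_i=\lambda\min\{x_i,1/2\}+(1-\lambda)\max\{x_i,1/2\}\quad\text{for all } i\in V. \tag{3.1}$$

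This moves every component toward $1/2$, at one rate from below and at the complementary rate from above.

**LEMMA 3.1.** *For every $x\in[0,1]^V$ and every $\lambda\in[0,1]$, the vector (3.1) satisfies $F(y)\ge L(x)/2$.*

*Proof.* Fix an arc $ij$ and put

$$t=\min\{x_i,1-x_j\},\qquad a=\min\{t,1/2\},\qquad b=\max\{t,1/2\}.$$

Then $ab=t/2$. Since $x_i\ge t$ and $1-x_j\ge t$,

$$y_i\ge\lambda a+(1-\lambda)b,$$

$$1-y_j=\lambda\max\{1-x_j,1/2\}+(1-\lambda)\min\{1-x_j,1/2\}\ge\lambda b+(1-\lambda)a.$$

Both lower bounds are nonnegative, and multiplying them gives

$$y_i(1-y_j)\ \ge\ ab+\lambda(1-\lambda)(a-b)^2\ \ge\ t/2.$$

Multiply by $w_{ij}$ and sum over the arcs. □

## 4. Algorithm CONTRACT.

Lemma 3.1 leaves $\lambda$ free, and we use this freedom to satisfy the size constraint.

**ALGORITHM CONTRACT.**

1. Solve (2.1) to obtain $x\in P$ with $L(x)=L^*$.
2. Compute $s^-=\sum_i\min\{x_i,1/2\}$ and $s^+=\sum_i\max\{x_i,1/2\}$. Set $\lambda=(s^+-p)/(s^+-s^-)$, or $\lambda=1/2$ if $s^+=s^-$. Define $y$ by (3.1).
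3. Round $y$ by Lemma 2.1 and output the resulting set $X$.

**THEOREM 4.1.** *For every directed graph with nonnegative rational arc weights and every integer $1\le p\le n$, Algorithm CONTRACT finds in deterministic polynomial time a set $X$ with $|X|=p$ and $w(\delta(X))\ge L^*/2$. In particular, it is a 0.5-approximation algorithm for MAX DICUT WITH GSP.*

*Proof.* Since $s^-\le\sum_i x_i=p\le s^+$, we have $\lambda\in[0,1]$ and

$$\sum_i y_i=\lambda s^-+(1-\lambda)s^+=p.$$

Thus $y$ is a rational point of $P$, computed in polynomial time. By Lemmas 2.1 and 3.1, $|X|=p$ and

$$w(\delta(X))\ge F(y)\ge L(x)/2=L^*/2. \qquad\square$$

Optimality of $x$ was used only in the last equality. Steps 2 and 3 therefore turn *any* rational $x\in P$, basic or not, into a feasible cut of weight at least $L(x)/2$.

As noted in [AHS01], no constant larger than $1/2$ can be guaranteed relative to $L^*$. Indeed, take the complete directed graph on $2p$ vertices with unit weights. Every feasible cut has weight $p^2$, while the vector with all components $1/2$ gives $L^*\ge p(2p-1)$.

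## 5. The structure of basic solutions.

The structure theorem [AHS01, Theorem 4.1] is no longer needed for the approximation, but it is of interest in itself. It follows from a perturbation argument of the kind familiar from the half-integrality of the vertex packing relaxation [NT74].

**THEOREM 5.1** ([AHS01]). *For every basic feasible solution $(x,z)$ to (2.1) there is a number $0<\delta<1/2$ such that $x_i\in\{0,\delta,1/2,1-\delta,1\}$ for all $i\in V$.*

*Proof.* Suppose not. Then two distinct numbers $s,t\in(0,1/2)$ occur among the values $\min\{x_i,1-x_i\}$. Define $g:\mathbb R\to\mathbb R$ by

$$g(s)=-g(1-s)=\alpha,\qquad g(t)=-g(1-t)=\beta,\qquad g=0\ \text{ elsewhere}.$$

The condition $\sum_i g(x_i)=0$ is one homogeneous linear equation in $\alpha$ and $\beta$, so we can satisfy it with $(\alpha,\beta)\ne(0,0)$.

Replace every component $u$ of $(x,z)$ by $u+g(u)$. This changes at least one $x_i$ and preserves $\sum_i x_i=p$. Since $g(0)=g(1)=0$ and $g(1-u)=-g(u)$ for all $u$, it also preserves every equality of the form

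$$x_i=0,\qquad x_i=1,\qquad z_{ij}=x_i,\qquad z_{ij}=1-x_j.$$

Thus the system of constraints tight at $(x,z)$, read as equations, has a second solution. This is impossible for a basic solution. □
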